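# THE MEMORY REQUIRED TO LEARN WITHOUT A TEACHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The problem considered is how much a machine must store in order to compute an a posteriori distribution from unclassified observations. The observations are independent and come from a mixture of $Q$ known densities with unknown weights. This model includes every classification problem whose class parameters take $Q$ values in all. With a teacher, $Q$ running sums suffice for such a problem. Without one, the table of joint probabilities can be exponentially large.

A randomized recursive system is obtained which reproduces the a posteriori distribution, with expected total variation error $\varepsilon$, at each of the first $N$ observations. It stores $Q\min\{N,(Q/\varepsilon)^{4/3}\}$ bits, up to a power of $\log(NQ/\varepsilon)$. The component densities and the prior are arbitrary, and computing time is not restricted. By a theorem of Bizeul and Klartag, the bound extends to every family of densities that spans a linear space of dimension $Q$.

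The bound is shown to be best possible in the worst case, up to logarithmic factors, when $Q$ is large, $N\ge C\log^2Q$, and $\varepsilon$ lies between $Q^{-1/2}$ and a small constant. For a fixed small error and $N\ge Q^{4/3}$, the memory required is thus $Q^{7/3}$ bits, up to those factors.

## I. INTRODUCTION

This report determines the worst-case size of a machine that carries out Bayes learning from unclassified observations when the unknown parameters have been quantized.

### A. PROBLEMS WITH SEVERAL UNKNOWN CLASSES

Suppose that class $i$ occurs with known probability $p_i$ and produces observations with density $f(x\mid i,\theta_i)$. Each unknown parameter $\theta_i$ has finitely many values. Let $Q$ be the total number of pairs $(i,\theta_i)$. If a teacher classifies the observations, one running log-likelihood for each pair is sufficient.

Fralick [Ref. 1] showed that a machine of the same size can learn without a teacher when only one class is unknown. His system replaced that of Daly [Ref. 2], which doubles with each observation. For several unknown classes he proposed one branch per class [Ref. 1, Eq. (2.33)].

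That proposal treats the $\theta_i$ as independent given the past, which in general they are not. One observation multiplies the prior by $\sum_i p_if(X_1\mid i,\theta_i)$, and this function does not factor. The exact recursion [Ref. 3] follows the joint distribution, with one register for each combination of values. The other obvious solution is to keep all the observations.

The first solution can be exponential in $Q$, and the second is linear in the number $N$ of observations. We ask whether both kinds of growth can be avoided, and what the least size is.

### B. MEMORY CAPACITY

Fralick measures a learning system by the storage needed to compute the a posteriori distribution. We follow him, but count bits and allow a small error.

A system has a state $S_k$, computed from $S_{k-1}$, the observation $X_k$, the time $k$, and fresh random numbers. Let $\pi_k$ be the exact a posteriori distribution, and let $\mathrm{TV}$ denote total variation distance. The system is *$\varepsilon$-accurate up to time $N$* if, for every $k\le N$, its state determines a distribution $\hat\pi_k$ with

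$$\mathbb E\,\mathrm{TV}(\pi_k,\hat\pi_k)\le\varepsilon. \tag{1.1}$$

The expectation is over the prior, the observations, and the random numbers. For every loss with values in $[0,1]$, the decision based on $\hat\pi_k$ then has average risk within $2\varepsilon$ of the Bayes risk. Only the bits of the state are counted. The known densities, and all computations with them, are free.

### C. RELATED WORK

Dynkin [Ref. 4] showed that, under regularity conditions, exact sufficient statistics of fixed dimension exist only for exponential families. Robert and Mengersen [Ref. 5] document the growth of the exact solution for mixtures.

Le Cam [Ref. 6] introduced the device, used below, of a statistic that is exactly sufficient for a nearby family of distributions. Suzuki [Ref. 7] carried it to higher orders. Hayashi and Tan [Ref. 8] showed that about $(d/2)\log N$ bits are approximately sufficient for a regular family with $d$ parameters. In these results the family is fixed while $N$ increases.

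Huggins, Adams, and Broderick [Ref. 9] approximate the log-likelihood of a generalized linear model by a polynomial of degree $k$, at a cost of $\binom{d+k}{k}$ running sums. Campbell [Ref. 10] gives conditions under which a weighted subsample of size polylogarithmic in $N$ has bounded error. He also gives conditions under which at least $d$ points are needed. None of these works gives a bound polynomial in $Q$ and $\log N$ for arbitrary mixtures, or determines the dependence on $Q$.

Several of our tools are borrowed. Selection by medians of means follows Lugosi and Mendelson [Ref. 11]. The recursion (2.5) is modeled on the iteration for Lewis weights [Ref. 12], and the random thinning of coordinates on Achlioptas and McSherry [Ref. 13]. Lower bounds on the distance between Ising distributions appear in Ref. 14.

### D. ORGANIZATION, APPROACH, AND PRINCIPAL RESULTS

Chapter II constructs the system. It expands the log-likelihood about a preliminary estimate and accumulates the first- and second-order terms. For the remainder it keeps some observations in full and some in abbreviated form. Abbreviation is possible because every density in the family is nonnegative, which limits how rich the set of parameters and the set of observations can be at the same time.

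Chapter III states that this system is $\varepsilon$-accurate with about $Q\min\{N,(Q/\varepsilon)^{4/3}\}$ bits (Theorem 1). Chapter IV gives a problem of Fralick's form which, in the range stated in the abstract, requires this many bits up to logarithmic factors (Theorem 2). The proofs are in the appendixes.

## II. CONSTRUCTION OF THE LEARNING SYSTEM

### A. THE MODEL

Let $\varphi=(f_1,\dots,f_Q)$ be a vector of probability densities with respect to a $\sigma$-finite measure $\mu$. Points where $\varphi=0$ are discarded. Let $W\subset[-2,2]^Q$ contain the coordinate vectors, and suppose that

$$f_w(x)=\langle w,\varphi(x)\rangle,\qquad w\in W, \tag{2.1}$$

is always a probability density, nonnegative at every point. The observations are independent with density $f_w$, where $w$ is unknown.

For *mixtures*, $W$ is the probability simplex. The problem of Sec. I-A is the case in which $w$ gives weight $p_i$ to the pair $(i,\theta_i)$. Unknown class probabilities are included as well.

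Any family of densities spanning a $Q$-dimensional subspace of $L^1(\mu)$ can be put in the form (2.1). Choose $Q$ members whose determinant, relative to a fixed basis, is at least half the supremum in absolute value. Cramer's rule gives $|w_j|\le2$. A countable dense subset of $W$ shows that nonnegativity holds outside a single null set.

Assume $N,Q\ge2$ and $\varepsilon\le1/2$. Put $\zeta=NQ/\varepsilon$ and

$$\gamma=\zeta^{-C_0},\qquad K=C_1(\log\zeta)^{C_1}(Q/\varepsilon)^{4/3},\qquad \delta=Q^2/K^{3/2}. \tag{2.2}$$

The large absolute constant $C_0$ is chosen first, and then $C_1$. The following conventions are used.

- $A\lesssim B$ means $A\le C(\log\zeta)^CB$, where the absolute constant $C$ does not depend on $C_1$.
- A quantity is *negligible* if it is at most $C\zeta^C\gamma$, where $C$ depends on neither $C_0$ nor $C_1$.
- *Rounding* is toward zero, to a multiple of $\gamma$, unless otherwise stated.
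- Integrals are with respect to $\mu$ unless otherwise stated, and $\|u\|_A^2=u^{\mathsf T}Au$.

If $N\le K$, every observation is treated as heavy in the sense of Sec. D, and nothing else is stored. We therefore assume $K<N$.

### B. A PRELIMINARY ESTIMATE

Let $J_0$ be the least power of two with $2Qe^{-J_0/8}\le\gamma^2$. Let $J_1\ge J_0$ be a power of two that bounds all the numbers $J$ used in Sec. C. We may take $J_1\lesssim Q$, and hence $J_1\le K$. Time is divided into *epochs* of lengths $n_i=2^iJ_0$, $i\ge0$. Epoch $i$ is cut into $\min(n_i,J_1)$ equal blocks.

Each epoch begins with a function $g_i$, intended as an upper envelope of the true density. The first is $g_0=2\sum_jf_j$, so that $f_w\le g_0$ and $\int g_0=2Q$. Write $g=g_i$ and $n=n_i$, and put

$$\Sigma=\int\frac{\varphi\varphi^{\mathsf T}}{g}+\frac{I}{nQ}.$$

Let $\tau(x)$ be $\varphi^{\mathsf T}\Sigma^{-1}\varphi/(ng^2)$, rounded up to an integral power of two. It measures the influence of an observation at $x$. Taking a trace gives

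$$n\int\tau g\le2Q. \tag{2.3}$$

The system stores the sum over each block of the rounded vector $\varphi/g$. For a power of two $J$, merge the blocks into $J$ equal groups. Let $m_J(u)$ be the median of the inner products of $u$ with the $J$ group averages. At the end of the epoch define

$$\hat f(x)=m_{J_0}\big(\Sigma^{-1}\varphi(x)\big)\ \text{ clipped to }[0,g_0(x)],\qquad s(x)=6\sqrt{J_0\tau(x)}, \tag{2.4}$$

$$g_{i+1}=\min\big\{g_0,\ \hat f+(\tfrac18+2s^2)g\big\}. \tag{2.5}$$

The block sums of all epochs are retained, and they determine these functions. Since $g_{i+1}\ge g_i/8$, we always have $g_0/g\le N^3$ and $\tau\le2QN^6$.

### C. COORDINATES THAT USE NONNEGATIVITY

Put $d\nu=(1+n\tau)\,d\mu$ and $W'=\{w\in W:\int f_w\,d\nu\le3Q\}$. A *$t$-net* of a set is a subset within Euclidean distance $t$ of each of its points.

**Lemma 1.** *There are an invertible matrix $T$, a positive function $\lambda$ with $\int\lambda\,d\nu=Q$, and a vector function $a$ such that*

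$$\langle u,\varphi(x)\rangle=\lambda(x)\langle Tu,a(x)\rangle\quad\text{for all }u\in\mathbb R^Q. \tag{2.6}$$

*The sets $TW'$ and $\{a(x)\}$ lie within distance $C\sqrt Q\log^C(2Q)$ of the origin. For every $t>0$, each has a $t$-net whose logarithmic cardinality is $\lesssim Q/t^2$.*

Suppose $n>K$. For each power of two $\tau$ with $\sqrt{\delta/Q}<\tau\le Q/K$, the system forms a further estimate $\hat w$. Put $D=\delta/\tau^2$, so that $1\le D\le Q$. Define a positive definite matrix $R$ by

$$\|u\|_R^2=\min_{u_1+u_2=u}\Big\{n\|u_1\|_\Sigma^2+\frac{D^2}{Q}|Tu_2|^2\Big\}. \tag{2.7}$$

By Lemma 1, choose $\mathcal N\subset W'$ with $\log|\mathcal N|\lesssim D$ such that $T\mathcal N$ is a $\sqrt{Q/D}$-net of $TW'$. Let $J\lesssim D$ be the least power of two with $|\mathcal N|^2e^{-J/8}\le\gamma$. Then $\hat w$ is a point $w'\in\mathcal N$ minimizing

$$\max_y\ \frac{|m_J(\Sigma^{-1}Ry)-y^{\mathsf T}Rw'|}{\|y\|_R}, \tag{2.8}$$

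where $y$ ranges over the nonzero differences of points of $\mathcal N$. An empty maximum is zero. If $W'$ is empty, any point of $W$ is used.

For $w\in W$, let $u_1(w)$ and $u_2(w)$ be the minimizers in (2.7) for $u=w-\hat w$.

**Lemma 2.** *Let $f=f_w$ be the true density. Except with negligible probability, the following hold at the end of every epoch.*

*(i) There are a set $E$ with $\int_Eg_0$ negligible, and a function $e\ge0$ with $\int e\lesssim Q/n$, such that outside $E$*

$$f\le g\le\tfrac43f+e,\qquad|\hat f-f|\le sg.$$

*(ii) If $n>K$, then $w\in W'$, and for each of the above values of $\tau$,*

$$n\|u_1(w)\|_\Sigma^2\lesssim D,\qquad|Tu_2(w)|^2\lesssim Q/D.$$

Both lemmas are proved in Appendix A.

### D. WHAT IS STORED

The quantities of an epoch of length $n>K$ are used to process the $2n$ observations of the next epoch. An observation $x$ is *heavy* if

$$\tau>Q/K,\qquad\text{or}\qquad\hat f<g/4,\qquad\text{or}\qquad K\tau\lambda>Q\hat f. \tag{2.9}$$

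Otherwise it is *light* if $\tau\le\sqrt{\delta/Q}$, and *medium* if not. The earlier observations, which number at most $4K$, are all heavy. Since $C_1$ is large, $\tau\le Q/K$ implies $s\le1/8$.

Besides the block sums, the system keeps the following for each epoch.

1. For every heavy observation, it keeps the rounded vector $\varphi/g_0$.
2. For the light and medium observations together, it keeps their number and the sums of $y$ and $yy^{\mathsf T}$, where $y$ is $\varphi/\hat f$ rounded.
3. For every medium observation, it keeps a *message*.

To form the message, let $\Delta$ be

$$\sqrt Q\,\min\{1,\ \hat f/(K\tau\lambda)\},$$

rounded down to a power of two. Let $a^\circ$ be the nearest point to $a(x)$ in the net of radius $(\sqrt Q\Delta)^{1/2}$ given by Lemma 1. Let $d$ be $a(x)-a^\circ$ rounded. Retain coordinate $j$ independently with probability $\min(1,d_j^2/\Delta^2)$.

The message lists $\tau$, $\Delta$, the index of $a^\circ$, the retained pairs $(j,d_j)$, and the rounded values of $\lambda/\hat f$ and $r_0=f_{\hat w}/\hat f-1$. Here $\hat w$ is the estimate belonging to the value $\tau(x)$.

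If the storage ever exceeds the bound in Theorem 1, the system stops and its output is arbitrary.

### E. THE OUTPUT

Put $\psi(r)=\log(1+r)-r+r^2/2$. From a message, form $\hat a$ by dividing each retained coordinate by its probability of retention and adding the result to $a^\circ$. Using the rounded values in the message, put

$$\hat r(w)=r_0+(\lambda/\hat f)\langle Tu_2(w),\hat a\rangle\ \text{ clipped to }[-4s,4s]. \tag{2.10}$$

For a light observation put $\hat r=0$. With $y$ denoting the rounded vector of item 1 or 2, as appropriate, define

$$h_w=\begin{cases}g_0\max\{\langle w,y\rangle,\gamma\}&\text{if }x\text{ is heavy},\\[2pt] \hat f\exp\{r^\circ-(r^\circ)^2/2+\psi(\hat r(w))\},\quad r^\circ=\langle w,y\rangle-1,&\text{otherwise.}\end{cases} \tag{2.11}$$

Always $0<h_w\le Cg_0$. Let $Z(w)=\int\mathbb Eh_w$, the expectation being over the retained coordinates.

The approximate likelihood $\Lambda_k(w)$ is the product of $h_w/Z(w)$ over the first $k$ observations, with the factors $g_0(X_t)$ and $\hat f(X_t)$ omitted. It is determined by the stored quantities. For a prior $\pi$, the output is $\hat\pi_k(dw)\propto\Lambda_k(w)\,\pi(dw)$.

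### F. SUMMARY OF CHAPTER II

The state consists of running sums, a list of heavy observations, and a list of messages. The prior is not used until an output is requested.

## III. PERFORMANCE AND SIZE OF THE SYSTEM

**Theorem 1.** *Let the observations be independent with a common density in the family (2.1). There is an absolute constant $C$ such that the system of Chapter II, allowed*

$$C\log^C(NQ/\varepsilon)\cdot Q\min\{N,(Q/\varepsilon)^{4/3}\}$$

*bits, has the following properties for every $k\le N$.*

*(i) For every prior, $\mathbb E\,\mathrm{TV}(\pi_k,\hat\pi_k)\le\varepsilon$.*

*(ii) From $S_k$ alone one can generate $k$ artificial observations whose joint law, for every $w\in W$, is within $\varepsilon$ in total variation of the law of the real ones.*

The proof is given in Appendix B. For mixtures it uses only classical inequalities. For other families, Lemma 1 uses the theorem of Bizeul and Klartag stated in Appendix A.

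No smoothness, separation, identifiability, or bound on likelihood ratios is assumed. The prior may be discrete or continuous, and may be placed on any parameter that determines $w$.

## IV. A PROBLEM THAT REQUIRES THE FULL MEMORY

### A. THE LOWER BOUND

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $Q\ge C$, $0<\varepsilon\le c$, and*

$$C\log^2Q\le n\le c\min\{(Q/\varepsilon)^{4/3},\ Q^2/\log^2Q\}.$$

*Then there is a problem of the kind in Sec. I-A, with at most $Q$ pairs and with independent, uniformly distributed class parameters, in which any statistic satisfying (1.1) at time $n$ has at least $cnQ$ bits. The statistic may be any randomized function of the whole sample.*

The proof is given in Appendix C. Taking the largest admissible $n\le N$ gives the following.

**Corollary.** *Let $Q$ be sufficiently large, $Q^{-1/2}\le\varepsilon\le c$, and $N\ge C\log^2Q$. The worst-case memory of a system that is $\varepsilon$-accurate up to time $N$ is*

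$$Q\min\{N,(Q/\varepsilon)^{4/3}\}$$

*bits, up to a power of $\log(NQ/\varepsilon)$. This holds for classification problems with $Q$ pairs, for mixtures of $Q$ densities, and for families of linear dimension $Q$.*

By Pinsker's inequality, a statistic smaller than Theorem 2 allows loses at least $2\varepsilon^2$ nats of information about the parameters. This is its excess Bayes risk under logarithmic loss.

### B. THE EXAMPLE

For a large absolute constant $C_2$, put

$$V=\lfloor\min\{Q/8,\,n^{3/4}\}\rfloor,\qquad m=\lceil C_2\sqrt n\,\rceil,\qquad q=m\lfloor Q/4m\rfloor,\qquad\eta=\tfrac1{12}\sqrt{V/n}.$$

An observation is $x=(i,j,\sigma,\sigma',b)$, where $i,j\in\{1,\dots,V\}$, $\sigma,\sigma'=\pm1$, and $b\in\{\pm1\}^q$. The measure $\mu$ is the uniform distribution. We regard $(i,j)$ as an edge between a left and a right vertex, and divide the coordinates of $b$ into $m$ equal groups.

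| One class for each | Probability | Parameter | Density |
|---|---|---|---|
| left vertex $k$ | $1/(3V)$ | $v_k=\pm1$ | $V\mathbf 1\{i=k\}(1+3\eta\sigma v_k)$ |
| right vertex $k$ | $1/(3V)$ | $v'_k=\pm1$ | $V\mathbf 1\{j=k\}(1+3\eta\sigma'v'_k)$ |
| group $k$ | $1/(3m)$ | a signed coordinate vector $z_k$ of that group | $1+\langle b,z_k\rangle$ |

There are $4V+2q\le Q$ pairs. With $z=\sum_kz_k$, the density of an observation is

$$1+\eta\sigma v_i+\eta\sigma'v'_j+\beta,\qquad\beta=\langle b,z\rangle/(3m). \tag{4.1}$$

It lies between $1/2$ and $3/2$.

The exponent may be understood as follows. Take $n$ of order $Q^{4/3}$. Each observation couples $v_i$ to $v'_j$ with a strength of order $\eta^2$, and $\beta$ changes that strength by about $Q^{-2/3}$. These $n$ changes have a combined effect of order one. The data leave $z$ largely undetermined, so to know the changes for the plausible values of $z$ the machine must remember a fixed fraction of the bits in the vectors $b$.

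## V. SUMMARY OF RESULTS AND REMAINING PROBLEMS

### A. RESULTS

For independent observations from a mixture of $Q$ known densities, the a posteriori distribution can be maintained in the sense of (1.1) with memory polynomial in $Q$, $1/\varepsilon$, and $\log N$. For a fixed small error and $N\ge Q^{4/3}$, removing the teacher raises the worst-case requirement from at most $Q$ running sums to $Q^{7/3}$ bits, up to logarithmic factors.

The same bound holds for densities expanded in $Q$ known functions with unknown coefficients, a class which Fralick proposed for study.

### B. REMAINING PROBLEMS

1. We have not bounded computing time. A short description of the likelihood need not make it easy to integrate against an arbitrary prior.
2. The example has many classes. The dependence on the number of classes, when that number is much smaller than $Q$, is not determined.
3. Theorem 2 concerns the joint a posteriori distribution. It is not a lower bound for a single prescribed classification loss, or for property (ii) of Theorem 1.

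## APPENDIX A. PROOFS OF THE LEMMAS

### 1. Lemma 1

The Gaussian width of a set $A$ is $\omega(A)=\mathbb E\sup_{a\in A}\langle G,a\rangle$, where $G$ is a standard normal vector. Sudakov's inequality [Ref. 15] says that a $t$-separated subset of $A$ has logarithmic cardinality at most $C\omega(A)^2/t^2$. A maximal such subset is a $t$-net. Also $\sup_{a\in A}|a|\le C\omega(A)$ if $0\in A$. It is therefore enough to enclose each of the two sets, with the origin, in a set of width at most $C\sqrt Q\log^C(2Q)$.

Put $c_j=\int f_j\,d\nu$, so that $\langle c,w\rangle=\int f_w\,d\nu\ge1$ on $W$.

*Mixtures.* Take

$$T=\mathrm{diag}(c_j)/\sqrt Q,\qquad\lambda=\sum_jf_j/c_j,\qquad a=T^{-1}\varphi/\lambda.$$

Both sets lie in the $\ell_1$ ball of radius $3\sqrt Q$, whose width is at most $3\sqrt{2Q\log(2Q)}$.

*General families.* We use the following theorem of Bizeul and Klartag [Ref. 16], which combines their estimate for the polar body with that of E. Milman [Ref. 17].

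> Every convex body in $\mathbb R^d$ with centroid at the origin has an invertible linear image $A$ such that $\omega(A)\,\omega(A^\circ)\le Cd\log^C(d+1)$. Here $A^\circ=\{b:\langle y,b\rangle\le1\text{ for all }y\in A\}$, and $C$ is absolute.

After scaling, the two widths are equal.

Let $\mathcal K$ be the closed convex hull of $\{w/\langle c,w\rangle:w\in W\}$. It is bounded and contains a positive multiple of each coordinate vector. Hence it is a convex body in the hyperplane $\langle c,\cdot\rangle=1$. Let $\bar w$ be its centroid, and let $A=T_0(\mathcal K-\bar w)\subset\mathbb R^{Q-1}$ be the image given by the theorem.

The linear function $\langle\cdot,\varphi(x)\rangle$ is nonnegative on $\mathcal K$ and not identically zero. Thus $\lambda=Q\langle\bar w,\varphi\rangle$ is positive, and $\int\lambda\,d\nu=Q$. Define $b(x)$ by

$$\langle T_0y,b(x)\rangle=-\langle y,\varphi(x)\rangle/\langle\bar w,\varphi(x)\rangle\qquad(y\perp c).$$

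Nonnegativity on $\mathcal K$ says exactly that $b(x)\in A^\circ$.

Write $u=\langle c,u\rangle\bar w+y$, and put $Tu=(\langle c,u\rangle,T_0y)/Q$ and $a=(1,-b)$. Then (2.6) holds. Moreover, $TW'\subset[0,3]\times3A$ and $a(x)\in[0,1]\times(-A^\circ)$. These sets have the required widths. ∎

### 2. Lemma 2

Condition on the earlier epochs, and suppose that $f\le g$ outside a set of $g_0$-mass at most $N\gamma$. We claim that for any fixed $u$,

$$\Pr\Big\{|m_J(u)-u^{\mathsf T}\Sigma w|>6\sqrt{J/n}\,\|u\|_\Sigma\Big\}\le e^{-J/8}. \tag{A.1}$$

We have $|u|\le\sqrt{nQ}\,\|u\|_\Sigma$ and $|w|\le2\sqrt Q$. The mean of $\langle u,\varphi/g\rangle$ is $u^{\mathsf T}\Sigma w-\langle u,w\rangle/(nQ)$, which is within $2\|u\|_\Sigma/\sqrt n$ of $u^{\mathsf T}\Sigma w$. Its second moment is at most $\|u\|_\Sigma^2+N^7\gamma|u|^2\le2\|u\|_\Sigma^2$. Rounding changes it by at most $\|u\|_\Sigma/\sqrt n$.

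By Chebyshev's inequality, an unrounded group average differs from its mean by more than $\sqrt{8J/n}\,\|u\|_\Sigma$ with probability at most $1/4$. By Hoeffding's inequality, at least half the groups do so with probability at most $e^{-J/8}$. This proves (A.1).

*Part (i).* Take $u=\Sigma^{-1}\varphi(x)$ and $J=J_0$. For each $x$, the inequality $|\hat f-f|\le sg$ fails with probability at most $\gamma^2/(2Q)$. By Fubini's theorem and Markov's inequality, the set where it fails has $g_0$-mass at most $\gamma$, except with probability $\gamma$.

Since $s\le\frac18+2s^2$, outside that set

$$f\le g_{i+1}\le f+(\tfrac14+4s^2)g_i.$$

Thus the supposition passes to the next epoch, and it holds for $i=0$. Let $E$ be the union of the failure sets so far. Outside $E$, induction gives $g_i\le\frac43f+e_i$, where

$$e_0=g_0,\qquad e_{i+1}=e_i/4+4s^2g_i.$$

By (2.3), $\int4s^2g_i\le288J_0Q/n_i$. A second induction gives $\int e_i\le1152J_0Q/n_i$.

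*Part (ii).* By (2.3) and the bound on $\tau$, the integral $\int f\,d\nu$ exceeds $1+2Q$ by at most a negligible amount. Hence $w\in W'$, and some $w^\circ\in\mathcal N$ has $\|w-w^\circ\|_R^2\le D$.

The matrix $R$ and the net are fixed before the epoch begins. From (2.7), $R\preceq n\Sigma$, and so $\|\Sigma^{-1}Ry\|_\Sigma^2\le n\|y\|_R^2$. Apply (A.1) to all differences $y$. Except with probability $\gamma$, the criterion (2.8) is at most $6\sqrt J+\sqrt D$ at $w^\circ$, and therefore also at $\hat w$.

Taking $y=\hat w-w^\circ$ gives $\|\hat w-w^\circ\|_R\le12\sqrt J+2\sqrt D$. Thus $\|w-\hat w\|_R^2\lesssim D$, which gives (ii) by (2.7). A union bound over the $O(\log N)$ epochs and $O(\log N)$ values of $\tau$ completes the proof. ∎

## APPENDIX B. PROOF OF THEOREM 1

Fix $w$, write $f=f_w$, and for the moment let the storage be unlimited. In Secs. 1 and 2 we condition on an epoch of length $n>K$ that satisfies Lemma 2, and examine the next epoch. The set $E$ makes a negligible contribution to every integral below, and is omitted.

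If the first two conditions of (2.9) fail, then

$$r=f/\hat f-1\quad\text{satisfies}\quad|r|\le4s\le1/2. \tag{B.1}$$

### 1. Size

We bound the probabilities of the three conditions in (2.9).

- The first has probability at most $2K/n$, by (2.3) and $f\le g$.
- If the first fails and the second holds, then $f\le3g/8$. Hence $g\le g/2+e$ and $f\le2e$. This event has probability $\lesssim Q/n$.
- If only the third holds, then $f\le2\hat f\le2K\tau\lambda/Q$. Since $n\int\tau\lambda\le Q$, this event has probability at most $2K/n$.

The heavy observations therefore occupy $\lesssim QK$ bits on average.

In a message, the index of $a^\circ$ takes $\lesssim\sqrt Q/\Delta$ bits. The expected number of retained coordinates is at most $|d|^2/\Delta^2\le\sqrt Q/\Delta$. Every other stored number takes $\lesssim1$ bits. For a medium observation $\tau>\sqrt{\delta/Q}\ge1/K$, and so

$$\sqrt Q/\Delta\le2K\tau(1+\lambda/\hat f).$$

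The expected total length of the messages is thus $\lesssim nK\int\tau(g+\lambda)\lesssim QK$.

By (2.9), $\sqrt Q/\Delta\le2Q$, so each observation contributes $\lesssim Q$ bits. The contributions are independent. By Chernoff's inequality their total is $\lesssim QK$, except with probability $\gamma$.

The running sums take $\lesssim Q^2$ bits, and there are $O(\log N)$ epochs. The storage therefore stays within the bound of the theorem, except with negligible probability.

### 2. Accuracy of One Factor

Put $H=\int\mathbb E(\sqrt{h_w}-\sqrt f)^2$. We show that $nH\lesssim\delta$, apart from a negligible term.

For heavy observations $|h_w-f|\le(2Q+1)\gamma g_0$, so their contribution is negligible.

For the others, $f=\hat f\exp\{r-r^2/2+\psi(r)\}$, and $r^\circ-r$ is negligible. On $[-4s,4s]$ we have $|\psi'|\le32s^2\lesssim\tau$. Up to negligible terms, therefore,

$$nH\lesssim n\int_{\text{not heavy}}f\tau^2\,\mathbb E(\hat r-r)^2. \tag{B.2}$$

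For light observations $\hat r=0$, $r^2\lesssim\tau$, and $\tau^2\le\delta/Q$. By (2.3), they contribute $\lesssim\delta$.

Now fix a medium value of $\tau$. By (2.6),

$$r=r_0+\langle u_1,\varphi\rangle/\hat f+(\lambda/\hat f)\langle Tu_2,a\rangle.$$

The coordinates of $\hat a$ are independent, with variance at most $\Delta^2$, and its mean is $a$ apart from rounding. Rounding has a negligible effect in mean square, because $\lambda/\hat f$, $\Delta$, $|a|$, and $|Tu_2|\le|T(w-\hat w)|$ are polynomially bounded in $Q$. Clipping cannot increase the error, by (B.1). Thus

$$\mathbb E(\hat r-r)^2\le\frac{\langle u_1,\varphi\rangle^2}{\hat f^2}+\frac{Q\,|Tu_2|^2}{K^2\tau^2}+\text{negligible}.$$

We have $f/\hat f^2\le16/g$. By (2.3), the set where $\tau$ has this value has probability at most $2Q/(n\tau)$. By Lemma 2(ii), its contribution to (B.2) is

$$\lesssim\ \tau^2D+\frac{Q^3}{K^2\tau D}\ =\ \delta+\frac{Q^3\tau}{K^2\delta}\ \le\ \delta+\frac{Q^4}{K^3\delta}\ =\ 2\delta. \tag{B.3}$$

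There are $O(\log N)$ medium values, so the assertion follows.

### 3. Conclusion

Let $P_w$ be the true law of the observations and messages. Define $\tilde P_w$ by drawing each pair (observation, message), given the past, with density $h_w/Z(w)$. The reference measure for this density is $\mu$ combined with the system's rule for drawing messages. Under $P_w$ the corresponding density is $f$.

The function $\sqrt{h_w/Z(w)}$ is the unit vector in $L^2$ nearest to $\sqrt{h_w}$. Its distance from $\sqrt f$ is therefore at most $2\sqrt H$. Squared Hellinger distance is subadditive over independent factors. Given the past, the two laws of the epoch are thus within $\sqrt{8nH}$ in total variation. The same argument applies to epochs in which all observations are heavy, and to the case $N\le K$, with $H$ negligible.

Couple the two laws epoch by epoch, and add the failure probability in Lemma 2. By (2.2), with $C_0$ and then $C_1$ large,

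$$\mathrm{TV}(P_w,\tilde P_w)\le\varepsilon/4\quad\text{for every }w\in W. \tag{B.4}$$

The density of the first $k$ steps under $\tilde P_w$ is $\Lambda_k(w)$ times a factor free of $w$. Hence $\hat\pi_k$ is the exact a posteriori distribution in the model $\tilde P$. If two joint laws of parameter and data are within $\varepsilon/4$, the triangle inequality shows that their a posteriori distributions are within $\varepsilon/2$ on average. This gives (i) with error $\varepsilon/2$.

The same factorization shows that, under $\tilde P_w$, the law of the observations given $S_k$ does not depend on $w$. Drawing from this law and using (B.4) twice gives (ii) with error $\varepsilon/2$.

Limiting the storage adds a negligible amount to both errors, by Sec. 1. ∎

## APPENDIX C. PROOF OF THEOREM 2

With $C_2$ fixed, the constants in the theorem may be chosen so that $n$ is large and

$$\sqrt n\log n\le V\le n,\qquad m\log Q\le n/100,\qquad q\ge Q/8\ge40. \tag{C.1}$$

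Write the sample as $X=(Y,B)$. Here $Y$ lists the edges and their signs, and $B$ is the $n\times q$ matrix with rows $b_t$. Let $\pi_X$ be the a posteriori distribution of $(v,v',z)$.

Suppose that a statistic $S$ of at most $nq/40$ bits satisfies (1.1). Draw $B'$ from the law of $B$ given $(Y,S)$, using fresh randomness, and put $X'=(Y,B')$. The pairs $(X',S)$ and $(X,S)$ have the same law, so

$$\mathbb E\,\mathrm{TV}(\pi_X,\pi_{X'})\le2\varepsilon. \tag{C.2}$$

Given $(X,X')$, the parameters still have law $\pi_X$. We shall contradict (C.2). Below, $c$ and $C$ denote absolute constants that do not depend on those in the statement of the theorem.

### 1. The Two Matrices Differ

The density (4.1) is at most 2. Thus the entropy of $B$ given $(Y,S)$ falls short of $nq\log2$ by at most $n+nq/40$.

Put $p_{tl}=\Pr\{B_{tl}=1\mid Y,S\}$. Subadditivity of entropy and Pinsker's inequality give $2\sum\mathbb E(p_{tl}-\frac12)^2\le n+nq/40$. Therefore, in the Frobenius norm,

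$$\mathbb E\|B-B'\|_F^2=\sum_{t,l}\mathbb E\big[2-8(p_{tl}-\tfrac12)^2\big]\ge1.8\,nq.$$

Call a vertex *good* if its degree is at most $C_3n/V$ and the sum of its observed signs is at most $C_3\sqrt{n/V}$ in absolute value. Call an observation *good* if both its vertices are good and its edge occurs only once. These properties depend only on $Y$.

The edges are independent and uniform. The degree $d$ of a vertex of a given observation thus has $\mathbb Ed^2\le C(n/V)^2$. Given $d$, the sum of signs at that vertex has second moment at most $d+\eta^2d^2$, whose mean is at most $Cn/V$. A given edge is repeated with probability at most $n/V^2$. By Markov's inequality, for large $C_3$ each observation is good with probability at least $4/5$.

Let $F$ consist of the good rows of $B-B'$. Every row has squared norm at most $4q$, so

$$\mathbb E\|F\|_F^2\ge nq. \tag{C.3}$$

### 2. They Differ in the Direction of the True $z$

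Let $\tilde z$ have the prior law of $z$ and be independent of $(X,X')$. By (C.3), $\mathbb E|F\tilde z|^2\ge nm$. The vector $F\tilde z$ is a sum, with independent fair signs, of $m$ columns of squared norm at most $4n$. Hence $\mathbb E|F\tilde z|^4\le3(4nm)^2$. The Paley–Zygmund inequality gives

$$\Pr\{|F\tilde z|^2\ge nm/2\}\ge1/192. \tag{C.4}$$

Compare (4.1) with the density obtained by deleting $\beta$, which is at least $5/6$. Bounding relative entropy by the chi-square distance, we obtain

$$I(z;X)\le I(z;X\mid v,v')\le\tfrac65n\int\beta^2\le n/m.$$

Marton's inequality [Ref. 15] says that a law at relative entropy $h$ from a product of $m$ factors can be coupled with that product so that, on average, at most $\sqrt{mh/2}$ coordinates differ. Apply it conditionally on $(X,X')$. We may then choose $\tilde z$, still independent of $(X,X')$, so that the number $\kappa$ of groups in which it differs from $z$ has $\mathbb E\kappa\le\sqrt n\le m/C_2$.

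For fixed $u\ne0$, we have $\int\exp\{\langle b,u\rangle^2/(4|u|^2)\}\le\sqrt2$. Since (4.1) is at most 2,

$$\Pr\{|Bu|^2>9n|u|^2\}\le(2\sqrt2)^ne^{-9n/4}\le e^{-n}.$$

The same holds for $B'$. There are at most $(5q)^{2m}\le e^{n/2}$ possible values of $z-\tilde z$. Hence, except with probability $2e^{-n/2}$,

$$|F(z-\tilde z)|\le6\sqrt n\,|z-\tilde z|\le12\sqrt{n\kappa}.$$

For large $C_2$, the right side is at most $\sqrt{nm}/5$ with probability at least $0.999$.

Finally, Hoeffding's inequality and the bound on (4.1) give $\max_t|\beta_t|\le\sqrt{(\log n)/m}$, except with probability $4/n$. Combining these facts with (C.4), the event

$$|Fz|\ge\tfrac12\sqrt{nm},\qquad\max_t|\beta_t|\le\sqrt{(\log n)/m} \tag{C.5}$$

has probability at least $1/300$.

### 3. The A Posteriori Distributions Differ

We need an elementary fact. Let $\xi_k$ be independent signs, each taking both values with probability at least $p>0$. For any vectors $a_0,a_1,\dots$ in a Euclidean space,

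$$\Pr\Big\{\Big|a_0+\sum_{k\ge1}\xi_ka_k\Big|^2\ge c_p\sum_{k\ge1}|a_k|^2\Big\}\ge c_p, \tag{C.6}$$

where $c_p>0$ depends only on $p$. Indeed, let $\bar a$ be the mean of the random vector. Its second moment is at least $|\bar a|^2+2p\sum_{k\ge1}|a_k|^2$. Its fourth moment is at most $C(|\bar a|^2+\sum_{k\ge1}|a_k|^2)^2$, by expansion about the mean. The Paley–Zygmund inequality gives (C.6).

Fix $(X,X',z)$ satisfying (C.5). For signs $\xi,\xi'$,

$$\log(1+\beta+\eta\xi+\eta\xi')=\text{const}+\alpha(\beta)(\xi+\xi')+\rho(\beta)\xi\xi',$$

where

$$\alpha(\beta)=\frac14\log\frac{1+\beta+2\eta}{1+\beta-2\eta},\qquad\rho(\beta)=\frac14\log\Big(1-\frac{4\eta^2}{(1+\beta)^2}\Big).$$

For $|\beta|\le1/3$ we have $|\alpha|,|\alpha'|\le C\eta$, $|\rho|\le C\eta^2$, and $\rho'\ge\eta^2/2$.

Under $\pi_X$, given $z$ and $v'$, the signs $v_k$ are independent. Half the log-odds of $v_k$ is

$$\sum_{t:\,i_t=k}\sigma_t\big[\alpha(\beta_t)+\rho(\beta_t)\sigma'_tv'_{j_t}\big].$$

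Write $\alpha(\beta_t)=\alpha(0)+O(\eta|\beta_t|)$. At a good vertex, the absolute value of this sum is at most

$$C\Big(\eta\sqrt{n/V}+\frac nV\,\eta\sqrt{(\log n)/m}+\frac nV\,\eta^2\Big),$$

which is bounded by a constant in view of (C.1). The same holds with $v$ and $v'$ exchanged.

For this $z$, the function $\ell=\log(\pi_{X'}/\pi_X)$ is affine in each of $v$ and $v'$. Let $\Gamma$ be the matrix of its coefficients of $v_iv'_j$, restricted to good vertices. A good observation $t$ gives the entry $\pm[\rho(\beta'_t)-\rho(\beta_t)]$, where $\beta'_t=\langle b'_t,z\rangle/(3m)$. By (C.5),

$$\|\Gamma\|_F\ge\frac{\eta^2|Fz|}{6m}\ge\frac{cV}{n^{3/4}}.$$

Let $A(v')$ be the vector of coefficients of the good left signs in $\ell$. Condition on everything except the good right signs, and apply (C.6). It shows that $|A(v')|\ge c\|\Gamma\|_F$ with probability at least $c$.

Next condition on everything except the good left signs, and apply (C.6) to the scalar $\ell$. It shows that $|\ell|\ge c|A(v')|$ with conditional probability at least $c$.

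Together with (C.5), this gives $|\ell|\ge cV/n^{3/4}$ with unconditional probability at least $c$. Since $V\le n^{3/4}$ and $|e^\ell-1|\ge\frac12\min(1,|\ell|)$,

$$\mathbb E\,\mathrm{TV}(\pi_X,\pi_{X'})=\tfrac12\mathbb E|e^\ell-1|\ge c\min\{1,\ Q/n^{3/4}\}.$$

When the small constant in the theorem is small enough, this contradicts (C.2). Hence $S$ has more than $nq/40\ge nQ/320$ bits. ∎
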